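# Separable Neural Networks: Universal Approximation by Differencing the Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable neural networks (SepNNs) build a multivariate function from univariate networks through a tensor decomposition. Luo and Meng proved that SepNNs in CP, tensor-train (TT), and Tucker format, with a non-polynomial activation, approximate every continuous function on a product of compact sets. Their proof and its shorter variants quote the Stone–Weierstrass theorem and the universality of univariate networks. We give a short proof that quotes neither. First, one application of the fundamental theorem of calculus shows that if networks with activation $\sigma(\cdot+h)-\sigma$ approximate $g(x)$, then networks with activation $\sigma$ approximate $xg(x)$. Second, some difference of a non-polynomial is again non-polynomial, so a single induction produces every monomial for all activations at once. Third, Bernstein's formula assembles these factors into one approximant that serves all three formats. No test functions, higher derivatives, category argument, or duality are needed.

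## 1 Introduction

A SepNN passes each coordinate of $\boldsymbol x=(x_1,\dots,x_D)$ through its own factor network $f_{\Theta_d}$ and contracts the outputs. Such models are used, for example, to solve differential equations on grids (Cho et al., 2023; Vemuri et al., 2024). The three formats considered by Luo and Meng are

$$\text{(CP)}\qquad f_\Theta(\boldsymbol x)=\sum_{r=1}^R\prod_{d=1}^D (f_{\Theta_d}(x_d))_r,\tag{1}$$

$$\text{(TT)}\qquad f_\Theta(\boldsymbol x)=f_{\Theta_1}(x_1)f_{\Theta_2}(x_2)\cdots f_{\Theta_D}(x_D),\tag{2}$$

$$\text{(Tucker)}\qquad f_\Theta(\boldsymbol x)=\sum_{r_1,\dots,r_D}\mathcal C_{r_1,\dots,r_D}\prod_{d=1}^D (f_{\Theta_d}(x_d))_{r_d}.\tag{3}$$

In (1), the factors take values in $\mathbb R^R$. In (2), they are $R_{d-1}\times R_d$ matrices with $R_0=R_D=1$. In (3), they take values in $\mathbb R^{R_d}$, and $\mathcal C\in\mathbb R^{R_1\times\cdots\times R_D}$. Each factor is a multi-layer perceptron (MLP) of the form

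$$f_{\Theta_d}(x)=\boldsymbol W_2\,\sigma(\boldsymbol W_1x+\boldsymbol b),\tag{4}$$

with one hidden layer of arbitrary finite width.

The main approximation result of Luo and Meng, their Theorem 1, says that each format is universal. For $D=1$, this is the univariate theorem of Leshno et al. (1993). A proof that quotes that theorem therefore leaves out the central question: why is it enough that $\sigma$ is not a polynomial? We simplify the answer to this question, and with it the whole proof. Our contributions are the following.

- We prove an inclusion between the functions approximable with $\sigma$ and those approximable with a difference of $\sigma$. Induction on this inclusion replaces the usual passage through smooth activations.
- We obtain a self-contained proof for all three formats, every dimension, and arbitrary compact factors. It covers all continuous non-polynomial activations, as well as discontinuous ones such as the step function.

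## 2 Approximation Theory of SepNN

**Approximation Theory.** Call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it is bounded and Riemann integrable on every compact interval and does not agree almost everywhere with a polynomial. Every continuous non-polynomial function is admissible.

**Theorem 1** (Universal approximation by SepNNs; Luo and Meng). *Let $\sigma$ be admissible, let $\mathcal X_1,\dots,\mathcal X_D\subset\mathbb R$ be compact, and let $f$ be a continuous real function on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_D$. For every $\epsilon>0$ and each of the formats (1), (2), and (3), there are ranks, factor MLPs of the form (4), and in the Tucker case a core $\mathcal C$, such that*

$$\sup_{\boldsymbol x\in\mathcal X}|f(\boldsymbol x)-f_\Theta(\boldsymbol x)|<\epsilon .$$

**Remark 1.** Luo and Meng write only "non-polynomial" and leave the regularity implicit. Their proof invokes Leshno et al. (1993) and uses continuity of the factor MLPs, so admissibility covers their setting. Some such condition is necessary, and among locally Riemann integrable activations ours is sharp (Section A.1).

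The proof is in Section A.2, and its outline is short. Bernstein's formula approximates $f$ by a sum of products of univariate polynomials. Section 3 shows that each of these polynomials is a uniform limit of MLPs. This gives a CP SepNN, which is also a TT and a Tucker SepNN with diagonal cores.

**Related Work.** Universality of CP-type networks was studied by Wang et al. (2022) in Sobolev norms, by Cho et al. (2023), and by Vemuri et al. (2024). Luo and Meng check the Stone–Weierstrass hypotheses for each format, apply the theorem of Leshno et al. to the factors, and make three error estimates. The shortest argument we know is that of Batley et al. (2026b); see also Batley et al. (2026a). It approximates by polynomials, replaces their univariate factors, and embeds CP in the other formats. We keep this outer structure. That argument takes density of the univariate family as a hypothesis, so for Theorem 1 it must be completed by a proof of the theorem of Leshno et al. Our simplification is in that step.

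## 3 Monomials from Differences of the Activation

**Differencing and Properties.** Let $N(\sigma)$ be the linear span of the neurons $x\mapsto\sigma(wx+b)$, with $w,b\in\mathbb R$, regarded as functions on $[0,1]$. Let $V(\sigma)$ be its closure among the bounded functions on $[0,1]$ in the supremum norm. For $h>0$, write

$$\Delta_h\sigma(y)=\sigma(y+h)-\sigma(y).$$

**Lemma 1** (A non-polynomial difference). *If $\sigma$ is continuous and non-polynomial, then so is $\Delta_h\sigma$ for some $h>0$.*

**Lemma 2** (Multiplication by $x$). *Let $h>0$.*

*(a) If $\sigma$ is locally Riemann integrable, then $x\mapsto\int_{wx+b}^{wx+b+h}\sigma(t)\,dt$ belongs to $V(\sigma)$ for all $w,b\in\mathbb R$.*

*(b) If $\sigma$ is continuous, then $x\cdot V(\Delta_h\sigma)\subset V(\sigma)$.*

Part (a) holds because the Riemann sums of the integral are networks. Part (b) comes from the identity

$$\frac{\partial}{\partial w}\int_{wx+b}^{wx+b+h}\sigma(t)\,dt=x\,(\Delta_h\sigma)(wx+b).\tag{5}$$

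**Lemma 3** (Polynomial factors). *If $\sigma$ is admissible, then $V(\sigma)$ contains every polynomial.*

The idea is to let the activation vary in the induction. If $x^k$ is approximable with every continuous non-polynomial activation, then it is approximable with the activation $\Delta_h\sigma$ of Lemma 1. By Lemma 2, $x^{k+1}$ is then approximable with $\sigma$. Complete proofs are in Sections A.3–A.5.

**Prior Arts.** Differentiating in the inner weight and realizing integrals by Riemann sums are ideas we take from Leshno et al. (1993) and Pinkus (1999). Those proofs first treat smooth activations, using derivatives of every order. They then convolve $\sigma$ with test functions and must show that the convolutions do not lose the non-polynomial character of $\sigma$. Leshno et al. do this with Baire's theorem and distributions. Pinkus's shorter version uses an approximate identity and the closedness of the polynomials of bounded degree.

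In (5), one integration and one differentiation cancel, and what remains is another continuous activation. The induction stays in the class where it started. There is thus no smooth case to prove and no limit through which to recover $\sigma$.

Other routes use Hahn–Banach duality (Cybenko, 1989, for sigmoidal activations) or generalized Wronskians and best polynomial approximation (Chong, 2020). Elementary proofs are known for analytic activations (Park & Wojtowytsch, 2022) and for squashing activations with three hidden layers (Monico, 2024).

We have not found Lemma 2(b), or the induction over activations, in earlier work. The other ingredients are classical. The integral in (5) is, up to a factor, a Steklov average. Lemma 1 belongs to the theory of differences begun by Fréchet (1909), and reduction to a periodic function is a device found in de Bruijn (1951). Section A.2 uses the probabilistic argument of Bernstein (1912), with the quadratic bound familiar from Korovkin's theorem, and the standard diagonal embeddings of CP (Kolda & Bader, 2009; Oseledets, 2011).

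## 4 Conclusions and Discussions

Universality of CP, TT, and Tucker SepNNs follows from identity (5), the fact that bounded polynomials are constant, and the variance of the binomial distribution. The ranks in the construction do not depend on the activation. Like the original theorem, the result gives no bound on the widths. We have not addressed the separate results of Luo and Meng on neural tangent kernels and preconditioning.

## A Appendix

### A.1 More Discussions

This section explains the hypothesis on $\sigma$ and is not used in the proofs. Take $\mathcal X=[0,1]^D$.

First, Theorem 1 is false for arbitrary non-polynomial functions. Let $\sigma$ be the indicator of a closed nowhere dense set of positive measure. It is bounded, measurable, and not almost everywhere a polynomial. Each factor MLP is constant outside a closed nowhere dense set, so each SepNN is constant on a dense subset of $\mathcal X$. Its uniform distance from $f(\boldsymbol x)=x_1$ is therefore at least $1/2$.

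Second, suppose that $\sigma$ agrees almost everywhere with a polynomial of degree at most $m$. Then every SepNN agrees almost everywhere with a polynomial of degree at most $m$ in each variable. These polynomials form a finite-dimensional, hence closed, subspace of $L^\infty(\mathcal X)$ that omits $x_1^{m+1}$. Thus a locally Riemann integrable activation gives universality only if it is admissible.

### A.2 Proof of Theorem 1

*Proof.* We may assume that $\mathcal X$ is nonempty. An affine change of each coordinate can be absorbed into $\boldsymbol W_1$ and $\boldsymbol b$, so we may also assume that $\mathcal X\subset[0,1]^D$. Write $\|\cdot\|$ for the Euclidean norm.

**Polynomial Approximation.** Choose $\eta>0$ such that $|f(\boldsymbol z)-f(\boldsymbol x)|\le\epsilon/4$ whenever $\boldsymbol x,\boldsymbol z\in\mathcal X$ and $\|\boldsymbol z-\boldsymbol x\|\le\eta$. With $M=2\eta^{-2}\max_{\mathcal X}|f|$, we have

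$$|f(\boldsymbol z)-f(\boldsymbol x)|\le\frac\epsilon4+M\|\boldsymbol z-\boldsymbol x\|^2\qquad(\boldsymbol x,\boldsymbol z\in\mathcal X).\tag{6}$$

Fix an integer $n>4MD/\epsilon$. For $\boldsymbol k\in\{0,\dots,n\}^D$, let $\boldsymbol z_{\boldsymbol k}$ be a point of $\mathcal X$ nearest to $\boldsymbol k/n$. The triangle inequality gives $\|\boldsymbol z_{\boldsymbol k}-\boldsymbol x\|\le2\|\boldsymbol k/n-\boldsymbol x\|$ for all $\boldsymbol x\in\mathcal X$. Set

$$P(\boldsymbol x)=\sum_{\boldsymbol k}f(\boldsymbol z_{\boldsymbol k})\prod_{d=1}^D\binom n{k_d}x_d^{k_d}(1-x_d)^{n-k_d}.$$

Then $P(\boldsymbol x)=\mathbb E f(\boldsymbol z_{\boldsymbol K})$, where the coordinates $K_d\sim\operatorname{Binomial}(n,x_d)$ are independent. Since $\mathbb E(K_d/n-x_d)^2=x_d(1-x_d)/n\le1/(4n)$, inequality (6) gives

$$|P(\boldsymbol x)-f(\boldsymbol x)|\le\frac\epsilon4+4M\,\mathbb E\|\boldsymbol K/n-\boldsymbol x\|^2\le\frac\epsilon4+\frac{MD}n<\frac\epsilon2\qquad(\boldsymbol x\in\mathcal X).$$

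**Replacing the Factors.** Absorbing the coefficients into the first factor, write $P(\boldsymbol x)=\sum_{r=1}^R\prod_{d=1}^Dp_{d,r}(x_d)$, with $R=(n+1)^D$ and univariate polynomials $p_{d,r}$. By Lemma 3, each $p_{d,r}$ is a uniform limit on $[0,1]$ of elements of $N(\sigma)$. Finite sums and products preserve uniform convergence of bounded functions. Hence there are $u_{d,r}\in N(\sigma)$ such that

$$F(\boldsymbol x)=\sum_{r=1}^R\prod_{d=1}^Du_{d,r}(x_d)$$

satisfies $\sup_{\mathcal X}|F-P|<\epsilon/2$. Therefore $\sup_{\mathcal X}|F-f|<\epsilon$.

**The Three Formats.** Any vector or matrix with entries in $N(\sigma)$ is a single MLP (4): put all the neurons that occur in one hidden layer, and their coefficients in $\boldsymbol W_2$. Let $\boldsymbol u_d=(u_{d,1},\dots,u_{d,R})^\top$. Then $F$ has each required form.

- For CP, take $f_{\Theta_d}=\boldsymbol u_d$.
- For TT, take the factors $\boldsymbol u_1^\top,\operatorname{diag}(\boldsymbol u_2),\dots,\operatorname{diag}(\boldsymbol u_{D-1}),\boldsymbol u_D$. If $D=1$, take the single factor $F\in N(\sigma)$.
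- For Tucker, take $f_{\Theta_d}=\boldsymbol u_d$, with $\mathcal C_{r_1,\dots,r_D}=1$ if $r_1=\cdots=r_D$ and $0$ otherwise. $\square$

### A.3 Proof of Lemma 1

*Proof.* Each $\Delta_h\sigma$ is continuous. Suppose that all of them are polynomials. Since $\Delta_1(y^{k+1})$ has degree exactly $k$, the operator $\Delta_1$ maps the polynomials onto themselves. Choose a polynomial $p$ with $\Delta_1p=\Delta_1\sigma$. Then $g=\sigma-p$ is continuous and $1$-periodic, hence bounded.

For each $h>0$, the function $\Delta_hg$ is a bounded polynomial, hence a constant $c_h$. The numbers $mc_h=g(mh)-g(0)$, $m\in\mathbb N$, are bounded, so $c_h=0$. Thus $g$ is constant and $\sigma$ is a polynomial, a contradiction. $\square$

### A.4 Proof of Lemma 2

*Proof.* Fix $b$ and $h$, and put $A_w(x)=\int_{wx+b}^{wx+b+h}\sigma(t)\,dt$.

(a) The Riemann sums

$$\frac hm\sum_{j=0}^{m-1}\sigma\Big(wx+b+\frac{jh}m\Big)$$

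belong to $N(\sigma)$ and converge to $A_w(x)$ uniformly in $x\in[0,1]$. Indeed, all the intervals of integration lie in one compact interval $J$, and each of the partitions extends to a partition of $J$ of mesh at most $h/m$. The error is at most the gap between the upper and lower sums of $\sigma$ for that partition. This gap tends to zero with the mesh, by Riemann integrability on $J$. Hence $A_w\in V(\sigma)$.

(b) For continuous $\sigma$, the fundamental theorem of calculus gives (5). Therefore, for $0<\delta\le1$,

$$\frac{A_{w+\delta}(x)-A_w(x)}\delta=\frac1\delta\int_w^{w+\delta}x\,(\Delta_h\sigma)(vx+b)\,dv .$$

The left side belongs to $V(\sigma)$ by (a). The integrand is uniformly continuous in $(v,x)\in[w,w+1]\times[0,1]$, so the right side converges uniformly to $x\,(\Delta_h\sigma)(wx+b)$ as $\delta\to0$. This function thus lies in $V(\sigma)$ for all $w$ and $b$. Multiplication by $x$ is linear and does not increase the supremum norm on $[0,1]$. Taking linear combinations and uniform limits gives $x\cdot V(\Delta_h\sigma)\subset V(\sigma)$. $\square$

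### A.5 Proof of Lemma 3

*Proof.* **Continuous Activations.** We show by induction on $k$ that $x^k\in V(\sigma)$ for *every* continuous non-polynomial $\sigma$. For $k=0$, rescale a neuron with $w=0$ and $\sigma(b)\ne0$. Assume the claim for $k$, and let $\sigma$ be continuous and non-polynomial. Choose $h$ by Lemma 1. The induction hypothesis gives $x^k\in V(\Delta_h\sigma)$, and Lemma 2(b) gives $x^{k+1}\in V(\sigma)$.

**Discontinuous Activations.** For admissible $\sigma$, the primitive $G(y)=\int_0^y\sigma(t)\,dt$ is continuous. It is not a polynomial, because $G'=\sigma$ at every continuity point of $\sigma$, hence almost everywhere. By Lemma 1, some $\tau=\Delta_hG$ is continuous and non-polynomial. Lemma 2(a) says exactly that every neuron $\tau(wx+b)$ lies in $V(\sigma)$. Thus $V(\sigma)\supset V(\tau)$, and $V(\tau)$ contains every polynomial by the continuous case. $\square$
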